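# The Exact Size of Local Independence Tests for Thin Pairwise Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chechetka and Guestrin showed that, in an $n$-variable distribution of treewidth $k$, the conditional mutual information across any partition is at most $n\delta$, where $\delta$ is the largest value found by tests on $k+1$ variables. For pairwise Markov networks one expects much smaller tests to suffice, because exact independence can be checked on pairs. We determine the test size needed for a polynomial bound when the weights are unrestricted: it is exactly $k$. For fixed $k\ge2$ and fixed domain size, tests on $k$ variables give the bound $O(n\sqrt\delta\log(1/\delta))$ for small $\delta$, and the square root is necessary. For every $k\ge3$, with domains of size $2^{O(k^2)}$, all tests on $k-1$ variables can be $2^{-\Omega(n)}$ while the two sides share half a bit.

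For Ising models, and tests on a small enough constant fraction of $k$ variables, the failure is total: all tests can be $2^{-\Omega(n)}$ while the two sides share $\Omega(n)$ bits. These examples give lower bounds for learning junction trees from approximate marginals. We also show that a linear program on raw samples tests independence in polynomial time in every pairwise network, whatever its treewidth, given a conditioning set of constant size.

## 1 Introduction

Constraint-based methods learn the structure of a graphical model by asking whether two sets of variables are independent given a third. The sets may be large, and the cost of estimating mutual information directly is exponential in their size. Such methods therefore need a **local-to-global bound**, which certifies that large sets are nearly independent using tests on small ones.

The polynomial-time junction tree learner of Chechetka and Guestrin [3] rests on such a bound. For treewidth $k$ it examines all sets of $k+1$ variables, in addition to the conditioning set, and it assumes nothing about the strength of the interactions. The test size sets the exponent in the number of tests, so it is natural to try to reduce it.

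In general it cannot be reduced, since a parity constraint on $k+1$ bits is invisible to smaller tests. But parity is an interaction of order $k+1$, and many models in use have only pairwise interactions. In a pairwise network, two sides of a partition are independent as soon as all pairs across it are. This suggests that pairs should suffice at any fixed treewidth. We show that pairwise structure saves exactly one variable. Our contributions, all for fixed $k$ and unrestricted weights, are the following:

- For pairwise networks with $k\ge2$ and fixed domain size, a polynomial bound from tests on $k$ variables (Theorem 3). It is optimal up to a logarithmic factor (Proposition 4).
- For $k\ge3$ and domain size $2^{O(k^2)}$, pairwise networks on which tests on $k-1$ variables need exponential accuracy (Theorem 7).
- Ising models of treewidth $O(q)$ in which a constant amount of dependence *per variable* is hidden, to exponential accuracy, from all tests on $q$ variables (Theorem 10).
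- Lower bounds for structure learners that see only approximate small marginals, even if they may output very wide junction trees (Corollary 11).
- A polynomial-time test that uses raw samples and applies to pairwise networks of any treewidth, for conditioning sets of constant size (Theorem 12).

## 2 Pairwise networks and local tests

Let $V$ be a set of $n$ variables with domains of size at most $R$. A **pairwise energy** on a graph $G$ is a sum $E$ of real functions of single vertices and of edges. The values of these functions are the **weights**. The distribution $P\propto2^{-E}$ is a **pairwise network** on $G$, and an **Ising model** if $R=2$. Its treewidth is that of $G$. Logarithms are binary, $TV$ is total variation distance, and $P_X$ is the marginal of $P$ on $X$.

Fix a partition $V=A\cup B\cup S$. All our lower bounds have $S=\emptyset$.

**Definition 1.** *The **local dependence** of size $q$ is*
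$$\delta_q=\max_{X\subseteq A\cup B,\ |X|\le q} I(A\cap X,\,B\cap X\mid S).$$

Lemma 4 of [3] gives $I(A,B\mid S)\le n\delta_{k+1}$ for every distribution that factors according to a junction tree of treewidth $k$.

To see why pairs might be enough, let $S=\emptyset$ and $Q=P_A\times P_B$. For a pairwise network with edge terms $\theta_e$,
$$I(A,B)=H(Q)-H(P)\le\mathbb E_QE-\mathbb E_PE\le2\sum_{e\text{ from }A\text{ to }B}\max|\theta_e|\cdot TV(P_e,Q_e).\tag{1}$$
So $\delta_2=0$ implies independence. The bound depends on the weights, however, and the bound of [3] does not. By (1), the exponentially large weights in Sections 4 and 5 are unavoidable.

We use two standard inequalities. Pinsker's inequality gives $TV\le\sqrt{KL}$. Next, let $\varphi(t)=t\log(2+1/t)$, which is increasing and concave with $\varphi(0)=0$. On a set $\Omega$, the continuity bound $|H(P)-H(Q)|\le t\log|\Omega|+h(t)$, with $t=TV(P,Q)$ and $h$ the binary entropy [20], gives
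$$|H(P)-H(Q)|\le(\log|\Omega|+3)\,\varphi(TV(P,Q)).\tag{2}$$

**Definition 2.** *A distribution on $A\cup B$ is **$(q,\eta)$-disguised** iff $TV(P_X,\,P_{X\cap A}\times P_{X\cap B})\le\eta$ whenever $|X|\le q$.*

By (2), such a distribution has $\delta_q\le(q\log R+3)\varphi(\eta)$. If every such $P_X$ is within $\eta$ of *some* product across $A$ and $B$, the triangle inequality shows that $P$ is $(q,3\eta)$-disguised.

Finally, call the minimizers of an energy $E$ its **ground states**. As $\lambda\to\infty$, the network $2^{-\lambda E}$ converges to the uniform distribution on them. All quantities we bound are continuous in $P$. We may therefore analyze the limit and then take $\lambda$ large but finite, losing a factor of 2 in each bound.

## 3 Tests on $k$ variables

In a pairwise network, a clique of a junction tree receives potentials from edges and from separators. None of them involves all $k+1$ variables of the clique. The clique marginal is thus the maximum-entropy distribution for its $k$-variable marginals, and on a domain of fixed size this property is stable.

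**Theorem 3.** *For $k\ge2$ and any $R$ there is a constant $C$ such that every pairwise network of treewidth at most $k$ satisfies*
$$I(A,B\mid S)\le C\,n\,\varphi\big(\sqrt{\delta_k}\big).$$

*Proof.* Take a rooted junction tree for $G-S$ with at most $n$ cliques $C_i$, each of size at most $k+1$ and none contained in a neighbor. The separator $S_i$ between $C_i$ and its parent has size at most $k$ (it is empty at the root).

Condition on $S=s$, which gives a pairwise network on $G-S$. Then $H(A\cup B)=\sum_iH(C_i\mid S_i)$. By the chain rule, $H(A)\le\sum_iH(C_i\cap A\mid S_i\cap A)$, and likewise for $B$. Hence
$$I(A,B)\le\sum_i\big[I(C_i\cap A,C_i\cap B)-I(S_i\cap A,S_i\cap B)\big]\le\sum_iI(C_i\cap A,C_i\cap B).$$

Fix a clique $C_i$. Let $p$ be its marginal, and let $p^\circ=p_{C_i\cap A}\times p_{C_i\cap B}$. Summing out the rest of the tree leaves one factor per adjacent separator. So $\log p$ is a sum of functions of at most $k$ variables each. Let $t_s$ be the maximum of $TV(p_X,p^\circ_X)$ over $X\subseteq C_i$ with $|X|\le k$.

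Hoffman's theorem [11] states that for each matrix $\mathsf M$ there is a constant $\kappa$ with the following property. If $\{x\ge0:\mathsf Mx=b\}$ is nonempty, then every $y\ge0$ is within $\ell_1$ distance $\kappa\|\mathsf My-b\|_1$ of it. Apply this to the marginalization map. We obtain a distribution $p'$ that has the same marginals as $p$ on all these sets $X$, with $TV(p',p^\circ)=O(t_s)$. The constant depends only on $k$ and $R$.

Now $H(p')\le-\mathbb E_{p'}\log p=-\mathbb E_p\log p=H(p)$. By (2),
$$I(C_i\cap A,C_i\cap B)=H(p^\circ)-H(p)\le H(p^\circ)-H(p')=O(\varphi(t_s)).$$
Pinsker's and Jensen's inequalities give $\mathbb E_s\,t_s\le2^{k+1}\sqrt{\delta_k}$. Average over $s$, use the concavity of $\varphi$, and sum over the cliques. ∎

Removing one variable from the tests has turned $\delta$ into $\sqrt\delta$. This is necessary, because a small test can confuse a rare event with a common one.

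**Proposition 4.** *For $k\ge2$ there is $c>0$ such that, for every $\delta\in(0,1)$ and every $n$ divisible by $k+1$, some Ising model of treewidth at most $k$ has $\delta_k\le\delta$ and $I(A,B)\ge cn\sqrt\delta$.*

*Proof.* Take independent blocks, each with bits $z_1,\dots,z_k\in A$ and $d\in B$. Give a block the energy
$$2\sum_{i<j}z_iz_j+\Big(1-\sum_jz_j\Big)(1-d).$$
Its ground states are the $2k$ states with exactly one $z_j=1$, and the state $z=0$, $d=1$. Adding a fixed field on $\sum_jz_j$ before taking the limit, we give the last state probability $p=\sqrt\delta/(2k)$ and keep the others equally likely. The event $z=0$ alone shows that $I(z,d)\ge p\log\frac2{1+p}\ge0.4p$.

A test that contains $d$ misses some $z_j$. Let $z'$ be the other $k-1$ bits, and let $\pi$ be the law of $(z',d)$ when $p=0$. It is a product across the partition, and it gives the atom $(0,1)$ mass $1/(2k)$. The actual law is $(1-p)\pi$ plus mass $p$ at that atom, so its $\chi^2$ divergence from $\pi$ is $(2k-1)p^2$. Mutual information is at most the $KL$ divergence from any product, so $I(z',d)\le3kp^2$.

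At most $k/2$ blocks contribute to a test. Hence $\delta_k\le1.5k^2p^2\le\delta/2$, while $I(A,B)\ge0.4pn/(k+1)$. ∎

## 4 Tests on $k-1$ variables

We want a bit that is determined by $A$, hidden from small subsets of $A$, and tied to a variable $d\in B$ by pairwise terms. We can tie it to $d$ if it is a *linear form* in the variables of $A$, since the product of a linear form with $d$ is pairwise. Parity is not a linear form, so we use secret sharing over the integers.

### 4.1 Hiding an integer in a linear form

Fix $m\ge2$ and $b,L\ge1$. A **sharing** of an integer $0\le W<2^b$ is a tuple of integers $(Y_1,\dots,Y_m,Z)$ with $0\le Y_j<2^{b+L}$ and
$$W=Y_1+\dots+Y_m-2^{b+L}Z.\tag{3}$$
This forces $0\le Z<m$. The right side of (3) is a linear form in the binary digits of the tuple. We call the digits of $Y_j$ a **row**, and the digits of equal significance a **column**.

**Lemma 5.** *Every $W$ has the same number of sharings. For a uniformly random sharing of $W$ and any $h$, the law of $(Z,(Y_j)_{j\ne h})$ is within $2^{-L}$ of its law for $W=0$.*

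*Proof.* The $Y_j$ with $j\ne h$ can be chosen freely, and they determine $Y_h$ and $Z$. If $Y$ is their sum, then $Z=\lceil(Y-W)/2^{b+L}\rceil$. This differs from $\lceil Y/2^{b+L}\rceil$ only when $Y\bmod2^{b+L}$ lies in $\{1,\dots,W\}$. That residue is uniform, so the probability is less than $2^{-L}$. ∎

An **automaton** on $T$ input bits has a state set $\Sigma$, a start state, one accepting state, and transition maps $\tau_{t,y}:\Sigma\to\Sigma$ for $t\le T$ and $y\in\{0,1\}$.

Equation (3) can be checked with $O(m)$ states. Read $Z$ and set $\rho=-Z$. Then read the columns from the most significant one down, updating
$$\rho\leftarrow2\rho+(\text{sum of the column})-(\text{corresponding digit of }W).$$
Equation (3) holds iff $\rho$ ends at 0. In that case $-m<\rho\le0$ between columns, since the unread columns must cancel $\rho$. So we may reject whenever $\rho$ leaves this range. The automaton needs each digit of $W$ only when it reaches that column. If $b=1$, it need not know $W$ at all: it can accept the sharings of both 0 and 1, and learn $W$ at the last column.

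### 4.2 Hiding the state of an automaton

The state $\rho$ reveals $W$, so we cannot store it in a variable. We split it among $m$ parties who simulate the automaton. Each party's view of one step is a variable, and consistency of two views is a pairwise constraint.

**Lemma 6.** *Let an automaton with state set $\Sigma$ accept $\mathcal L\subseteq\{0,1\}^T$, and give each input position an owner in $\{1,\dots,m\}$. There is a system of unary and binary constraints of treewidth at most $m$, on $mT+1$ variables with domain size $2^{O(m|\Sigma|)}$, such that:*

1. *Each input bit is a function of one variable. Inputs outside $\mathcal L$ have no solutions, and all inputs in $\mathcal L$ have the same positive number of solutions.*
2. *For any $m-1$ variables there is an $h$ such that their law, in a uniform solution with input $y\in\mathcal L$, depends only on the input bits not owned by $h$.*

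*Proof.* Represent a state $\sigma$ by the basis vector $e_\sigma\in\mathbb F_2^\Sigma$. Let $\mathsf M_{t,y}$ be the linear map taking $e_\sigma$ to $e_{\tau_{t,y}(\sigma)}$. After step $t$, party $l$ holds a vector $s_{t,l}\in\mathbb F_2^\Sigma$. Initially party 1 holds the start state and the others hold 0.

Let $j$ own position $t$. For $l\ne j$ the vector $s_{t,l}$ is free, and we set
$$v_{t,l}=\mathsf M_{t,y_t}s_{t-1,l}+s_{t,l},\qquad s_{t,j}=\mathsf M_{t,y_t}s_{t-1,j}+\sum_{l\ne j}v_{t,l}.\tag{4}$$
Then $\sum_ls_{t,l}=\mathsf M_{t,y_t}\sum_ls_{t-1,l}$, so the vectors always sum to the current state.

For $l\ne j$, the variable $x_{t,l}$ stores $(s_{t-1,l},s_{t,l})$. The variable $x_{t,j}$ stores $(s_{t-1,j},s_{t,j},y_t,(v_{t,l})_{l\ne j})$. The first equation in (4) is a binary constraint, and the second is unary, as are the initial conditions. Binary constraints make $x_{t,l}$ and $x_{t+1,l}$ agree on $s_{t,l}$. A last variable $x^*$ stores all the $s_{T,l}$, agrees with each $x_{T,l}$, and requires their sum to be the accepting state.

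The sets $\{x_{t,l}:l\ge i\}\cup\{x_{t+1,l}:l\le i\}$, followed by $\{x_{T,1},\dots,x_{T,m},x^*\}$, form a path decomposition of width $m$. A solution is specified by an accepted input and the free vectors. This proves the first claim.

Given $m-1$ variables, choose $h$ so that none of them has the form $x_{t,h}$. Generate the variables $x_{t,l}$ with $l\ne h$ in order of $t$.

- If $h$ owns step $t$, their new components are fresh uniform vectors.
- If $j\ne h$ owns step $t$, the only quantity involving party $h$ is $v_{t,h}$. It contains the fresh vector $s_{t,h}$, so it is uniform and independent of the past and of the other fresh vectors.

In both cases no input bit of $h$ is needed. Finally, $x^*$ is determined by the $s_{T,l}$ with $l\ne h$, since the sum is known. ∎

### 4.3 The threshold

**Theorem 7.** *For $k\ge3$ and $L\ge1$ there is a pairwise network of treewidth at most $k$, with $n=\Theta(k^2L)$ variables and domain size $2^{O(k^2)}$, that is $(k-1,\,6\cdot2^{-L})$-disguised and has $I(A,B)\ge1/2$. In particular, $\delta_{k-1}\le2^{-\Omega(n)}$ for fixed $k$.*

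*Proof.* Let $m=k-1$ and $b=1$. Apply Lemma 6 to the automaton that accepts the sharings of 0 and 1. Party $j$ owns row $j$, and party 1 also owns $Z$. Let $A$ be the resulting variables, and let $B$ consist of one bit $d$.

Write $\Lambda$ for the linear form (3), a sum of functions of single variables of $A$. Use the pairwise energy
$$E=K\cdot(\text{number of violated constraints})+\Lambda+d-2\Lambda d.$$
Adding $d$ to every bag shows that the treewidth is at most $m+1=k$.

On solutions, $\Lambda\in\{0,1\}$ and $E$ is the indicator of $\Lambda\ne d$. So for large $K$ the ground states are the solutions with $\Lambda=d$. Under the uniform distribution on them, $d$ is a uniform bit determined by $A$, and $I(A,B)=1$.

A test that omits $d$ lies inside $A$. A test that contains $d$ has at most $m-1$ other variables. By Lemma 6, their law depends on the input only through $(Z,(Y_j)_{j\ne h})$ for some $h$. By Lemma 5, their laws given $d=0$ and $d=1$ are within $2^{-L}$. The test is therefore within $2^{-L}$ of a product. Now pass to finite $\lambda$. ∎

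Theorems 3 and 7 show that $k$ is the least test size giving a bound of the form $\mathrm{poly}(n)\,\delta^{\Omega(1)}$ for all fixed domain sizes.

## 5 Hiding a linear amount of dependence in Ising models

Theorem 7 uses large domains, and it spends $\Theta(L)$ variables to hide one bit to accuracy $2^{-L}$. Independent copies would hide only $O(n/\log(1/\delta))$ bits. One might therefore hope that small tests at least control the dependence per variable. In this section we remove both restrictions, at the cost of a constant factor in the treewidth.

### 5.1 Hiding an automaton with binary variables

**Lemma 8.** *Let an automaton with at most $2^\ell$ states accept $\mathcal L\subseteq\{0,1\}^T$, and let $q\ge1$. There is an integer-valued pairwise energy $\Pi\ge0$ on at most $2^{O(\ell+q)}T$ bits, which include the inputs $y_1,\dots,y_T$, such that:*

1. *Inputs outside $\mathcal L$ extend to no zeros of $\Pi$, and all inputs in $\mathcal L$ extend to the same positive number of zeros.*
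2. *For any $q$ variables there are at most $2q$ input positions such that the law of these variables, in a uniform zero with input $y\in\mathcal L$, depends only on $y$ at those positions.*
3. *The graph has a path decomposition of width $O(\ell+q)$ that introduces $y_1,\dots,y_T$ in order.*

*Proof.* **Quadratic steps.** Use a memory $\sigma\in\mathbb F_2^{2\ell+1}$ holding the current state, the next state and a scratch bit. Encode the start state by 0. Each bit of the next state is a polynomial in the current state and the input bit. Build its monomials in the scratch bit, one factor at a time, and add them up. Then move the next state into place and clear the rest.

A transition thus becomes $2^{O(\ell)}$ steps $\sigma\leftarrow g(\sigma,y_t)$, each of degree at most 2. The input is accepted iff the final memory is a certain fixed vector $\sigma^*$.

**The program.** Choose a binary matrix $\Phi$ with $2\ell+1$ rows and $\nu=O(\ell+q)$ columns, such that every nontrivial sum of rows has weight greater than $6q$. A random matrix works, by a union bound. Then any $6q$ coordinates of a uniform element of a coset of $\ker\Phi$ are uniform and independent.

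Keep a vector $s\in\mathbb F_2^\nu$ with $\Phi s=\sigma$, starting from $s=0$, and a second vector $s'$. To **refresh** $s'$, go through a basis of $\ker\Phi$ and add each basis vector to $s'$, multiplied by a fresh bit. To perform a step $g$, expand
$$g(\Phi s,y_t)=\sum_\mu\mu(s,y_t)\,\Phi g_\mu,$$
where $\mu$ ranges over all multilinear monomials of degree at most 2 and $g_\mu\in\mathbb F_2^\nu$. Then:

- Set $s'\leftarrow0$.
- For each $\mu$, compute the bit $\mu(s,y_t)$, add $\mu(s,y_t)g_\mu$ to $s'$, and perform a **batch** of $2q+1$ refreshes.
- Set $s\leftarrow s'$.

After the last step, compute $\Phi s$ bit by bit and require it to equal $\sigma^*$.

All vector operations are done one coordinate at a time. The program then has $2\nu+O(1)$ one-bit registers. Each instruction writes one **value**: an input, a fresh bit, a constant, a copy, or the AND or XOR of two registers.

**The energy.** Make each value a variable. The penalty $(x+x'-z-2z')^2$ vanishes iff $z$ is the XOR and $z'$ is the AND of $x$ and $x'$. So it enforces either instruction with one auxiliary variable. Copies, constants and the final check have obvious penalties. Let $\Pi$ be the sum of all penalties.

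A zero of $\Pi$ is specified by an accepted input and the fresh bits, which gives claim 1. For claim 3, take one bag per instruction, containing the current register values and the variables of that instruction.

**Hiding.** Any $q$ variables are functions of a set of at most $2q$ values, which we call probed. In each batch choose one refresh that writes no probed value, and call it **clean**. Let $s^{(1)},\dots,s^{(e)}$ be the contents of $s'$ just after the clean refreshes. Let $\omega$ be the fresh bits of all other refreshes.

Exactly one monomial is added between consecutive clean refreshes. Hence a probed value written before the last clean refresh depends only on:

- $\omega$ and at most one input bit;
- at most two coordinates of some $s^{(i)}$, through the monomial or through a copy into $s$;
- at most one further coordinate of some $s^{(i)}$, through the previous content of $s'$.

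Here $i<e$. A value written after the last clean refresh depends only on $\omega$ and $s^{(e)}$. So the probed values are a fixed function of $\omega$, at most $2q$ input bits, a fixed set of at most $6q$ coordinates of $s^{(1)},\dots,s^{(e-1)}$, and $s^{(e)}$.

Condition on $y$, on $\omega$ and on the bits of all earlier clean refreshes. Then $s^{(i)}$ is uniform on a coset of $\ker\Phi$, so its relevant coordinates are uniform. For $i=e$ the coset is $\Phi^{-1}(\sigma^*)$, which is fixed. By induction, the joint law of the relevant coordinates and $s^{(e)}$ does not depend on $(y,\omega)$. This proves claim 2. ∎

### 5.2 Stretching a shared key

Suppose that $A$ and $B$ already share a hidden key. They can use it to agree on a new one. The key specifies positions where two visible strings $a\in A$ and $b\in B$ must differ. Minimizing the Hamming distance between $a$ and $b$ makes them equal everywhere else, including at positions that carry new random bits. Without the key, small parts of $a$ and $b$ look independent. The new bits supply the next key, so only the first key has to be shared by the expensive method of Section 4.

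Fix $D\ge1$. We need a length $N=O(D)$, divisible by 100, and linear maps $\Gamma:\mathbb F_2^{N/100}\to\mathbb F_2^N$ and $F:\mathbb F_2^{N/4}\to\mathbb F_2^{N/50}$ such that:

- **(C1)** For uniform $x$, any $D$ coordinates of $\Gamma x$ are uniform and independent.
- **(C2)** Every $\Gamma x$ has weight at most $3N/4$.
- **(C3)** For uniform $r$, the vector $Fr$ is uniform and independent of any $D$ coordinates of $r$.

Choose the matrices at random, and let $\beta=\sum_{i\le D}\binom Ni$. Property (C1) fails only if a nonempty set of at most $D$ rows of $\Gamma$ sums to zero, which has probability at most $\beta2^{-N/100}$. Property (C2) fails with probability at most $2^{N/100}e^{-N/8}$, by Hoeffding's inequality. Property (C3) fails only if a nontrivial sum of rows of $F$ has weight at most $D$, which has probability at most $\beta2^{N/50-N/4}$. The total is less than 1 when $N/D$ is a large enough constant.

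Given $r_0,\dots,r_T\in\mathbb F_2^{N/4}$, define the following for $t\ge1$. Split $Fr_{t-1}$ into halves and apply $\Gamma$ to each, obtaining $u_t$ and $w_t$. By (C2), $w_t$ has at least $N/4$ zeros. Let $\iota_t(r)$ be the vector that has $r$ in the first $N/4$ of these positions and is zero elsewhere. Set
$$a_t=u_t+\iota_t(r_t),\qquad b_t=u_t+w_t+\iota_t(r_t).\tag{5}$$

**Lemma 9.** *If $r_0,\dots,r_T$ are uniform and independent, then any $D$ bits of $(r_0,a_1,b_1,\dots,a_T,b_T)$ are uniform and independent.*

*Proof.* We show by induction that the selected bits up to step $t$, together with $Fr_t$, are uniform and independent. For $t=0$ this is (C3).

For $t\ge1$, let $J$ be the set of positions at which a bit of $a_t$ or $b_t$ is selected. Condition on the earlier selected bits. The two halves of $Fr_{t-1}$ remain uniform and independent. By (C1), $w_t$ is uniform on $J$. Given $w_t$ and $r_t$, the vector $u_t$ is uniform on $J$, and hence so is $a_t$. Since $b_t=a_t+w_t$, the pair $(a_t,b_t)$ is uniform on $J$.

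Now condition on all of $r_0,\dots,r_{t-1}$. The selected bits of step $t$ depend on at most $D$ fixed coordinates of $r_t$. By (C3), $Fr_t$ is uniform and independent of them. ∎

### 5.3 The Ising model

**Theorem 10.** *For every $q\ge2$ there is $c>0$ such that, for all large $T$, some Ising model on $n=\Theta_q(T)$ variables is $(q,2^{-cn})$-disguised and satisfies*
$$I(A,B)\ge cn,\qquad\delta_q\le2^{-cn}.$$
*Its treewidth is at most $C_0q$, where $C_0$ is an absolute constant.*

*Proof.* Take $D=4q$, and use sharings with $m=2q+1$ rows and $L=T$. Let $M$ be the least power of two with $M\ge N+2$. Write $|\cdot|$ for Hamming weight.

**The two sides.** A valid input for $A$ is generated from a sequence $r_0,\dots,r_T$. It consists of a sharing of each bit of $r_0$, the strings $a_1,\dots,a_T$ of (5), and a sharing of the integer
$$W=\sum_{t=1}^TM^{T-t}|w_t|<M^T,$$
with $b=T\log M$. An automaton with $2^{O(q)}$ states recognizes these inputs, in the following order.

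1. It reads the sharings of the bits of $r_0$, learning $r_0$.
2. It reads $Z$ and the top $L$ columns of the sharing of $W$.
3. For each $t$, it reads $a_t$ and the next $\log M$ columns. Knowing $r_{t-1}$, it knows $u_t$, $w_t$ and the current digits of $W$. It checks that $a_t+u_t$ is in the range of $\iota_t$ and recovers $r_t$.

A valid input for $B$ is generated from another sequence $r'_0,\dots,r'_T$. It consists of $r_0'$ itself and the strings $b_1,\dots,b_T$ that (5) produces from this sequence. It is recognized in the same way.

Apply Lemma 8 to both automata, obtaining variable sets $A,B$ and energies $\Pi_A,\Pi_B$. There are $\Theta_q(T)$ variables in total.

**The energy.** Let $\Lambda_j$ be the linear form (3) for the $j$-th bit of $r_0$, and let $\Lambda$ be the form for $W$. Set
$$E=K(\Pi_A+\Pi_B)+M^T\sum_j\big(\Lambda_j+r'_{0,j}-2\Lambda_jr'_{0,j}\big)+\sum_{t=1}^TM^{T-t}|a_t+b_t|-\Lambda.$$
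Here $a_t+b_t$ is a sum over $\mathbb F_2$, so its weight is a sum of pairwise terms.

The edges between $A$ and $B$ either meet $r'_0$ or join corresponding bits of $a_t$ and $b_t$. Both automata read those bits in the same order. We can therefore advance through the two path decompositions together, keeping $r_0'$ in every bag. The width is $O(q)$.

**Ground states.** Take $K$ so large that $E>0$ unless $\Pi_A=\Pi_B=0$. When both vanish,
$$E=M^T|r_0+r_0'|+\sum_{t=1}^TM^{T-t}\big(|a_t+b_t|-|w_t|\big),$$
where $w_t$ comes from the sequence of $A$. If $r_0\ne r'_0$, then $E\ge M^T-W>0$.

If $r_{t-1}=r'_{t-1}$, both sides use the same $u_t$, $w_t$ and $\iota_t$. Since $\iota_t$ is supported on zeros of $w_t$,
$$|a_t+b_t|-|w_t|=|r_t+r'_t|.$$
So $E=0$ when the two sequences agree. If they first differ at some $t\ge1$, then
$$E\ge M^{T-t}-N\sum_{t'>t}M^{T-t'}\ge M^{T-t}\Big(1-\frac N{M-1}\Big)>0.$$
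The ground states are thus the zeros of $\Pi_A+\Pi_B$ with equal sequences.

By Lemmas 5 and 8, every sequence has the same number of ground states. In a uniform ground state the sequence is therefore uniform, and given the sequence the sharings are uniform and independent. Both sides determine the sequence, so $I(A,B)\ge(T+1)N/4$.

**Tests.** Fix a set $X$ of at most $q$ variables. Given the inputs, the two sides are independent. By Lemma 8, $X\cap A$ and $X\cap B$ are obtained by independent random maps from at most $2q$ input bits on each side. It suffices to show that these two groups of input bits are close to a product.

Each of the $N/4+1$ sharings has a row with no selected bit. Replace every sharing by an independent sharing of 0. By Lemma 5, this changes the law of the selected bits by at most $(N/4+1)2^{-T}$. The remaining selected bits are at most $4q=D$ bits of $(r_0,a_1,b_1,\dots,a_T,b_T)$, and they are independent by Lemma 9. So $P_X$ is within $(N/4+1)2^{-T}$ of a product. Pass to finite $\lambda$, apply (2), and take $c$ small. ∎

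## 6 Structure learning

The examples limit more than one particular inequality. Call an algorithm a **$(q,\Delta)$-local learner** if it sees $P$ only by querying sets $X$ with $|X|\le q$, and receives for each an arbitrary distribution within $\Delta$ of $P_X$ in total variation. It may be randomized, and its time and number of queries are unlimited. It outputs a distribution $\hat P$ that factors according to a junction tree.

**Corollary 11.** *Consider either of the following settings:*

- *(a) pairwise networks of fixed treewidth $k\ge3$ and domain size $2^{O(k^2)}$, with $q=k-1$;*
- *(b) Ising models of treewidth at most $C_0q$, with $q\ge2$ fixed.*

*For every small enough $\Delta>0$ there is $g=\Theta(\log(1/\Delta))$ with the following property. Let $n$ be a multiple of $g$, and let a $(q,\Delta)$-local learner output junction trees of treewidth at most $n/(4g^2)$. Then for some network and some valid answers, the expected value of $KL(P,\hat P)$ is $\Omega(n/\log(1/\Delta))$ in case (a), and $\Omega(n)$ in case (b).*

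*Proof.* Take a $(q,\Delta/q)$-disguised network from Theorem 7 or Theorem 10. It has $g=\Theta(\log(1/\Delta))$ variables. Its mutual information $I_0$ is at least $1/2$ in case (a) and $\Omega(g)$ in case (b).

Let $m=n/g$, and take copies $A_1,\dots,A_m$ and $B_1,\dots,B_m$ of its sides. For a permutation $\pi$, let $P_\pi$ place an independent copy of the network on each $A_i\cup B_{\pi(i)}$. Answer every query using the product of the $2m$ marginals. These answers are valid for every $\pi$, so the output does not depend on $\pi$.

Call $(i,j)$ **touched** if some output clique meets both $A_i$ and $B_j$. A junction tree of treewidth $w$ has at most $wn$ pairs of variables that share a clique. For uniform $\pi$, the expected number of touched pairs $(i,\pi(i))$ is therefore at most $wn/m=wg\le m/4$.

Obtain $P'$ from $P_\pi$ by making the two sides of each untouched pair $(i,\pi(i))$ independent. This changes no clique marginal. With entropies of cliques $C$ and separators $S'$ taken under $P_\pi$,
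$$KL(P_\pi,\hat P)\ge\sum_CH(C)-\sum_{S'}H(S')-H(P_\pi)\ge H(P')-H(P_\pi).$$
The right side is $I_0$ times the number of untouched pairs. Its expectation is at least $3mI_0/4$, so some $\pi$ attains this bound. ∎

For example, with inverse polynomial accuracy, case (b) gives error $\Omega(n)$ even when the output may have treewidth of order $n/\log^2n$. The uniform distribution has error at most $n$.

## 7 Testing from raw samples

Each of our examples hides its dependence in a linear form with very large coefficients. A method that keeps whole samples can search for such a form. The energy itself separates $P$ from the product of its marginals, and a hinge loss finds an equally good separator without any bound on the weights.

**Theorem 12.** *Suppose that $KL(P,\tilde P)\le\varepsilon$ for some pairwise network $\tilde P$, with any graph and any weights. Given $\beta\in(0,1)$, let $M=n\log R+\log(24/\beta)$. Using expected time and samples polynomial in $n$, $R^{|S|+1}$ and $1/\beta$, one can compute a number $U$ such that, with probability at least $4/5$,*
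$$I(A,B\mid S)-11\varepsilon-\beta\ \le\ U\ \le\ M\sqrt{I(A,B\mid S)}+\beta.$$

*Proof.* Let $Q=P(S)P(A\mid S)P(B\mid S)$ and $I=I(A,B\mid S)$. Then $I=KL(P,Q)=H(Q)-H(P)$. To sample from $Q$, draw $x$ from $P$, draw again until some $x'$ agrees with $x$ on $S$, and return $(x_A,x_S,x'_B)$. This takes at most $1+R^{|S|}$ draws in expectation.

Let $\mathcal F$ be the space of all pairwise energies on the complete graph, and let $\eta=\beta/24$. Write $\hat{\mathbb E}$ for sample averages, and compute
$$U=\max_{f\in\mathcal F}\ \hat{\mathbb E}_Q\min(f,M)-\hat{\mathbb E}_P\max(f,0).$$
The objective is concave and piecewise linear, so this is a linear program.

Let $\bar f$ be $f$ clipped to $[0,M]$, so that $\bar f=\int_0^M\mathbf 1[f>t]\,dt$. The sets $\{f>t\}$ have VC dimension at most $\dim\mathcal F=O(n^2R^2)$. By the VC inequality [8], $O(n^2R^2M^2/\eta^2)$ samples from each distribution estimate all their probabilities to within $\eta/M$, with probability at least $0.9$. On this event every $\mathbb E_P\bar f$ and $\mathbb E_Q\bar f$ is estimated to within $\eta$.

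Since $\min(f,M)\le\bar f\le\max(f,0)$, we get $U\le M\cdot TV(P,Q)+2\eta$. Pinsker's inequality gives the upper bound.

For the lower bound take $f=-\log\tilde P$. It is nonnegative, lies in $\mathcal F$, and satisfies $\mathbb E_Pf\le H(P)+\varepsilon$. Mix $\tilde P$ with the uniform distribution, giving the latter weight $\eta$. The mixture has negative logarithm at most $\bar f+2\eta$. Hence $H(P')\le\mathbb E_{P'}\bar f+2\eta$ for every distribution $P'$. Taking $P'=Q$ and $P'=P$ gives
$$\mathbb E_Q\bar f-\mathbb E_P\bar f\ge I-\varepsilon-2\eta,\qquad\mathbb E_P(f-\bar f)\le\varepsilon+2\eta.$$
By Markov's inequality, $\hat{\mathbb E}_P(f-\bar f)\le10(\varepsilon+2\eta)$ with probability at least $0.9$. On both events,
$$U\ge\hat{\mathbb E}_Q\bar f-\hat{\mathbb E}_P\bar f-\hat{\mathbb E}_P(f-\bar f)\ge I-11\varepsilon-24\eta.\qquad∎$$

For a pairwise network, $U$ distinguishes $I=0$ from $I\ge3\beta$, and the running time does not depend on the treewidth.

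## 8 Relation to prior work and conclusions

Table 1 summarizes the local-to-global bounds. The closest earlier result is Lemma 4 of [3], which also covers distributions that only approximately factor; Theorem 3 does not. Daskalakis and Pan [7] prove related inequalities for Bayesian networks, using marginals on whole families. Moment-based tests for Ising models [6] use the argument behind (1) and depend on the weights. Jayakumar et al. [14] learn Ising models from low-order moments, with an order that depends on the weights. Korhonen et al. [15] determine the conditioning-set size needed with an exact oracle under faithfulness, where accuracy plays no role.

Among negative results, Bento and Montanari [1] give Ising models on different graphs whose small marginals become close. The hardness of estimating parameters from sufficient statistics [2, 16] is computational, whereas our bounds are unconditional and hold where inference is easy.

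Straszak and Vishnoi [19] prove that maximum-entropy distributions are stable when the marginal polytope has small facet coefficients. They also give an integer support on which near-optimal weights must be exponentially large, and ask for a 0–1 example. The vertex and edge statistics in Theorem 10 are one. Indeed, the argument of (1) shows that an Ising model $\tilde P$ with coefficients of $\ell_1$ norm $\Theta$ has $KL(P,\tilde P)\ge cn-\Theta\,2^{-cn}$.

Several of our tools come from cryptography. Lemma 5 is a form of integer secret sharing [5]. Lemma 6 uses the additive sharing of [10], and the observation of [12] that a protocol can be verified by checking pairs of views. Lemma 8 is a variant of private circuits [13] with packed shares [9], and (C3) is a resilient function [4]. The program in Theorem 12 follows the known link between surrogate losses and divergences [17], and classifiers have been used before to test conditional independence [18].

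| model of treewidth $k$ | test size | result | reference |
|---|---|---|---|
| any | $k+1$ | $I\le n\delta$ | [3] |
| pairwise, fixed domains, $k\ge2$ | $k$ | $I=O(n\,\varphi(\sqrt\delta))$ | Thm. 3 |
| Ising, $k\ge2$ | $k$ | $I=\Omega(n\sqrt\delta)$ occurs | Prop. 4 |
| pairwise, domains $2^{O(k^2)}$, $k\ge3$ | $k-1$ | $I\ge1/2$ with $\delta=2^{-\Omega(n)}$ occurs | Thm. 7 |
| Ising, $k\ge2C_0$ | $\lfloor k/C_0\rfloor$ | $I=\Omega(n)$ with $\delta=2^{-\Omega(n)}$ occurs | Thm. 10 |

Table 1: Global dependence $I$ against local dependence $\delta$. Hidden constants depend on $k$ and on the domain size.

We have shown that, for pairwise networks with arbitrary weights, the tests of [3] can be shortened by one variable and no more without losing a polynomial guarantee. Three gaps remain. For binary variables we locate the threshold only up to a constant factor. We do not know whether $\Omega(n)$ bits can be hidden to exponential accuracy from tests of size exactly $k-1$. Finally, Theorem 3 and Proposition 4 differ by a logarithmic factor.
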